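# Over-Fitting Merges Communities: SCORE and Stepwise Goodness-of-Fit beyond the True $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to choose the number of communities $K$ in a network is to fit $m=1,2,\ldots$ communities and test each fit. The Stepwise Goodness-of-Fit (StGoF) algorithm of Jin, Ke, Luo and Wang does this with SCORE. Its statistic is known to diverge for $m<K$ and to converge to $N(0,1)$ for $m=K$. We ask what happens for $m>K$. One expects SCORE merely to subdivide the true communities, so that the fit stays good.

We prove the opposite, for degree-corrected block models with bounded, regular degree heterogeneity and average degree $\gg\log^3 n$. For every $K\ge2$ and every fixed $m>K$, SCORE merges a positive fraction of nodes across communities, however strong the signal, and the statistic diverges again. Hence StGoF at level $\alpha$ runs past every fixed bound with limiting probability $\alpha$, while minimizing the statistic over a bounded range is consistent. For equal expected degrees we find the exact limit of the merged fraction as $m$ grows, in terms of the Curie–Weiss–Potts model. With two equal communities the limit is $1/2$: the labels become independent of the truth.

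## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes without self-edges. The nodes fall into communities $\mathcal N_1,\ldots,\mathcal N_K$, and $k_i$ denotes the community of node $i$. In the degree-corrected block model (DCBM) [17], the entries above the diagonal are independent Bernoulli variables with

$$\mathbb P(A_{ij}=1)=\Omega_{ij},\qquad \Omega_{ij}=\theta_i\theta_jP_{k_ik_j}.\tag{1.1}$$

Here $\theta_i>0$, and $P$ is symmetric, nonnegative and non-singular with unit diagonal. Let $\lambda_1,\ldots,\lambda_K$ be the nonzero eigenvalues of $\Omega$ in decreasing order of magnitude, with unit eigenvectors $\xi_1,\ldots,\xi_K$. The signal-to-noise ratio is $s_n=|\lambda_K|/\sqrt{\lambda_1}$.

Jin, Ke, Luo and Wang [15] estimate $K$ as follows. For $m=1,2,\ldots$, they cluster the nodes into $m$ groups by SCORE [14], refit the model, and compute a goodness-of-fit statistic $\psi_n^{(m)}$. Their analysis rests on the *Non-Splitting Property* (NSP): for $m\le K$, SCORE keeps each true community in one piece. The algorithm is designed so that the over-fitting case $m>K$ never has to be analyzed.

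That case still occurs. At level $\alpha$, StGoF rejects the true $K$ with limiting probability $\alpha$ and continues. It also occurs whenever a user tests a generous value of $m$, or compares $\psi_n^{(m)}$ over a range of $m$. So we ask the mirror image of the question answered by the NSP.

> *With too few clusters, SCORE does not split communities. With too many, does it avoid merging them, so that the fit remains good?*

The answer to both parts is no. Two informal examples show why.

**Example 1.** Take two equal communities with equal degrees, and $m=3$. SCORE now uses one noise eigenvector. Its points lie near two parallel lines at distance $2$, with a standard normal distribution along each line. The best three centers that respect the communities are $\pm b$ on one line, where $b=\sqrt{2/\pi}$, and $0$ on the other. But a point of the second line beyond height $(4+b^2)/(2b)\approx2.9$ is closer to a center on the first line. A stronger signal does not help, because eigenvectors are normalized and the picture stays the same.

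**Example 2.** In the same model, let $m$ be large. With many Gaussian coordinates available, $m$ centers lower the $k$-means cost per node by about $2\log m$. Reserving half of the centers for each community loses $2\log2\approx1.39$ of this. It gains only $1$, the variance of the informative coordinate. So $k$-means should prefer to ignore the communities.

### 1.1 Literature review and our contributions

The closest work is [15]. Liu and Li [19] extend the NSP to weighted networks, again for $m\le K$. Ma, Su and Zhang [20] note that the behavior of spectral clustering for $m>K$ is unclear, and avoid it by splitting one existing cluster at a time. The guarantee for network cross-validation in [5] excludes only under-fitting. Over-fitting has been analyzed for penalized maximum likelihood [25, 4], but those results do not concern spectral labels. Jin, Ke, Tang and Wang [16] extend cycle-count goodness-of-fit tests to the whole block-model family. Their null limits use fits built on labels that equal a non-random matrix with high probability.

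Existing results on surplus eigenvectors are reassuring. Fishkind et al. [10] and Taing and Levin [24] obtain consistency when the embedding dimension is too large. Their embeddings are scaled by the eigenvalues, which shrinks the noise coordinates. SCORE has no such scaling, and it also raises the number of clusters along with the dimension.

Our contributions are as follows.

- We prove that SCORE merges communities for every $K\ge2$ and every fixed $m>K$.
- We prove that $\psi_n^{(m)}\to\infty$ for every fixed $m\ne K$, and deduce the limit law of the StGoF estimate. Our bound on the statistic is uniform over all partitions, so it also removes the need for the NSP when $m<K$.
- For equal expected degrees, we determine the composition of the clusters for large $m$.

As a tool we need a Gaussian limit for the noise eigenvectors. Limits of this kind are known for sparse Erdős–Rényi graphs [13] and random regular graphs [3]. Those theorems do not cover the DCBM, so we prove the version we need. The resolvent part of that proof follows the method of [9, 1].

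### 1.2 Content

Section 2 recalls StGoF and defines merging. Section 3 states the main results. Section 4 describes the geometry behind them, and Section 5 discusses their scope. All proofs are in the supplement.

## 2 The StGoF algorithm and the non-merging property

Let $(\hat\lambda_j,\hat\xi_j)$ be the eigenpairs of $A$ in decreasing order of $|\hat\lambda_j|$. Step $m$ of StGoF has three parts.

**(a) Community detection.** Apply $k$-means with $m$ clusters to the points $(\hat\xi_2(i),\ldots,\hat\xi_m(i))/\hat\xi_1(i)$, $1\le i\le n$. As in [15], this means any global minimizer of the residual sum of squares. Call the resulting partition $\widehat{\mathcal S}^{(m)}$.

**(b) Goodness-of-fit.** Let $d_i$ be the degree of node $i$, and let $\mathrm{vol}(F)=\sum_{i\in F}d_i$. For a partition $\mathcal S=(\mathcal S_a)$ with indicator vectors $\mathbf 1_a$, the refitted matrix is

$$\widehat\Omega_{ij}=d_id_j\,\frac{\mathbf 1_a'A\mathbf 1_b}{\mathrm{vol}(\mathcal S_a)\,\mathrm{vol}(\mathcal S_b)},\qquad i\in\mathcal S_a,\ j\in\mathcal S_b.\tag{2.1}$$

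Write $Q(X)=\sum X_{i_1i_2}X_{i_2i_3}X_{i_3i_4}X_{i_4i_1}$, summed over distinct indices. The Refitted Quadrilateral (RQ) statistic is

$$\psi_n(\mathcal S)=\frac{Q(A-\widehat\Omega)-B_n}{\sqrt{8Q(A)}},\qquad B_n=2\sum_{i,j}\frac{[(\widehat\Omega^2)_{ij}]^2}{d_id_j}.\tag{2.2}$$

Put $\psi_n^{(m)}=\psi_n(\widehat{\mathcal S}^{(m)})$. The term $B_n$ equals the bias correction of [15], because in their notation $(\widehat\Omega^2)_{ij}=\hat\theta_i\hat\theta_j\|\hat\theta\|^2(\widehat P\widehat H^2\widehat P)_{ab}$ and $d_i=\hat\theta_i\|\hat\theta\|_1(\widehat P\hat g)_a$.

**(c) Termination.** The estimate $\widehat K_\alpha$ is the first $m$ with $\psi_n^{(m)}<z_\alpha$, the upper $\alpha$-quantile of $N(0,1)$. It is $\infty$ if there is no such $m$.

**Definition 2.1.** The *merging rate* of a partition is

$$\mathrm{Mer}(\mathcal S)=\frac1n\sum_a\Big(|\mathcal S_a|-\max_k|\mathcal S_a\cap\mathcal N_k|\Big).$$

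The partition has the *Non-Merging Property* (NMP) if $\mathrm{Mer}(\mathcal S)=0$.

Thus $\mathrm{Mer}(\mathcal S)$ is the error rate left after each cluster is assigned to its majority community. Splitting a community carries no penalty.

## 3 The behavior of StGoF in the over-fitting case

Fix $K$. Write $\theta_i=t_i\sqrt{d/n}$, where $d=d(n)$ is the order of the degrees, and call $\omega_i=(k_i,t_i)$ the *type* of node $i$. We assume

$$\log^3n\ll d\ll n/\log n,\qquad s_n\to\infty.\tag{3.1}$$

Let $\nu$ be a probability measure on $\{1,\ldots,K\}\times(0,\infty)$ with compact support $\mathcal T$. Let $\nu_k$ be its restriction to community $k$, with mass $\pi_k>0$ and largest support point $\bar t_k$. We assume

$$\omega_i\in\mathcal T\ \text{ for all } i,\qquad \frac1n\sum_i\delta_{\omega_i}\Rightarrow\nu,\qquad P\to P^*\ \text{ with $P^*$ irreducible}.\tag{3.2}$$

The limit $P^*$ may be singular. So weak signals are allowed, and $\lambda_2,\ldots,\lambda_K$ may coincide or have different orders. Last, we assume

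$$\int(\bar t_k-t)^{-2}\,d\nu_k(t)=\infty,\qquad 1\le k\le K.\tag{3.3}$$

This says that the largest degrees in a community are not too rare. It holds if $\nu_k$ has an atom at $\bar t_k$, as in the stochastic block model, or a density bounded below near $\bar t_k$.

Below, $c$ and $C$ denote positive constants that depend only on $(m,\nu,P^*)$.

### 3.1 Fixed $m>K$ and the limit law of the estimate

**Theorem 3.1.** *Suppose (3.1)–(3.3) hold and $K\ge2$. For each fixed $m>K$ there is $c>0$ such that $\mathbb P\big(\mathrm{Mer}(\widehat{\mathcal S}^{(m)})\ge c\big)\to1$.*

For $m\le K$, the NSP leaves boundedly many possible partitions, and [15] treats them one at a time. No such reduction is available for $m>K$. We use instead an expansion that holds for all partitions at once. Let $W=A-\mathbb EA$.

**Lemma 3.1 (Uniform expansion).** *Suppose (3.1)–(3.2) hold and fix $m$. With probability tending to $1$, every partition into at most $m$ clusters satisfies*

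$$\big|Q(A-\widehat\Omega)-Q(W)-\mathrm{tr}(\Delta^4)\big|\le C\big(d^{3/2}\|\Delta\|+d^{1/2}\|\Delta\|^3\big),\qquad 0\le B_n\le Cd^2,$$

*where $\Delta=\Omega-\widehat\Omega$. Moreover, $Q(W)=O_P(d^2)$ and $Q(A)=(1+o_P(1))\,\mathrm{tr}(\Omega^4)$, with $\mathrm{tr}(\Omega^4)\asymp d^4$.*

Norm bounds of this type are too coarse to give a null limit, as observed in [16]. They are precise enough to decide whether the statistic diverges.

**Theorem 3.2.** *Suppose (3.1)–(3.3) hold and fix $m$.*

*(i) If $K\ge2$ and $m\ne K$, then with probability tending to $1$,*

$$c\,\big(|\lambda_K|/\sqrt{\lambda_1}\big)^4\le\psi_n^{(m)}\le C\,\big(|\lambda_2|/\sqrt{\lambda_1}\big)^4.$$

*For $m<K$, these bounds hold simultaneously for all partitions into $m$ clusters.*

*(ii) If $m\ge K\ge1$, the maximum of $|\psi_n(\mathcal S)|$ over all partitions into $m$ clusters with the NMP is $O_P(1)$.*

When $|\lambda_2|\asymp|\lambda_K|$, one cluster too many therefore gives a statistic of the same order as one too few. Part (ii) shows that the divergence comes from SCORE and not from the refitting. It also shows that $K\ge2$ is necessary in (i), since every partition has the NMP when $K=1$.

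**Corollary 3.1.** *Suppose (3.1)–(3.3) hold, $K\ge2$, and $s_n\ge C\sqrt{\log n}$ for a sufficiently large $C$. Fix $0<\alpha<1$ and $k_{\max}\ge K$. Then*

$$\mathbb P(\widehat K_\alpha=K)\to1-\alpha,\qquad\mathbb P(\widehat K_\alpha>k_{\max})\to\alpha,\qquad\mathbb P\Big(\operatorname*{argmin}_{1\le m\le k_{\max}}\psi_n^{(m)}=K\Big)\to1.$$

Thus $\widehat K_\alpha$ converges in law to $(1-\alpha)\delta_K+\alpha\delta_\infty$. The minimizing rule needs no threshold. It was used in [15] as an ad hoc device for one data set.

### 3.2 Large $m$ and the exact merging rate

Now assume that the expected degrees are asymptotically equal:

$$t\sum_lP^*_{kl}\int t'\,d\nu_l(t')\quad\text{is constant over }(k,t)\in\mathcal T.\tag{3.4}$$

The *composition* of a cluster $\mathcal S_a$ is the probability vector $q$ with $q_k=|\mathcal S_a\cap\mathcal N_k|/|\mathcal S_a|$. Let $\mu_n^{(m)}$ be the law of the composition of the SCORE cluster that contains a uniformly chosen node. Define

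$$\mathcal H(q)=\sum_k\frac{q_k^2}{\pi_k}-2\sum_kq_k\log\frac{q_k}{\pi_k}.$$

Let $\mathcal M$ be the set of maximizers of $\int\mathcal H\,d\mu$ among probability measures $\mu$ on the simplex with mean $\pi=(\pi_1,\ldots,\pi_K)$.

Write $Y_{n,m}\rightsquigarrow y$ if, for every $\epsilon>0$ and every sufficiently large fixed $m$, we have $\mathbb P(|Y_{n,m}-y|\le\epsilon)\to1$ as $n\to\infty$.

**Theorem 3.3.** *Suppose (3.1)–(3.4) hold and $K\ge2$. Then the Wasserstein distance from $\mu_n^{(m)}$ to $\mathcal M$ satisfies $\mathrm{dist}(\mu_n^{(m)},\mathcal M)\rightsquigarrow0$. Moreover:*

*(i) If all $\pi_k=1/K$, then $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})\rightsquigarrow\frac{K-1}K(1-s_*)$, where $s_*$ is the largest root of*

$$s=\frac{1-e^{-Ks}}{1+(K-1)e^{-Ks}}.$$

*(ii) If $K=2$, then $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})\rightsquigarrow\frac12(1-s_*)$, where $s_*$ is the largest root of $s=\tanh\big(s/(4\pi_1\pi_2)\big)$.*

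*(iii) If $K=2$ and $\pi_1=\pi_2$, then $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})\rightsquigarrow1/2$ and $\psi_n^{(m)}/\psi_n^{(1)}\rightsquigarrow1$.*

The limits do not depend on $P$ or on the sparsity. In case (i) they are:

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Limiting merging rate | 0.500 | 0.189 | 0.076 | 0.032 |

In case (iii), SCORE with $m=2$ recovers every label once $s_n\ge C\sqrt{\log n}$ [15]. With $m$ large, its labels are nearly independent of the communities, and the fit is as poor as that of a single community.

## 4 Why SCORE merges communities

### 4.1 Noise eigenvectors and the ideal cloud

For $m\le K$, the SCORE points concentrate at $K$ locations, which [15] calls the ideal polytope. For $m>K$, each location spreads out in $r=m-K$ new directions. Below, $W_2$ convergence means weak convergence together with convergence of second moments.

**Lemma 4.1 (Noise eigenvectors).** *Suppose (3.1)–(3.3) hold and fix $m>K$. Let $X_i=\sqrt n\,(\hat\xi_{K+1}(i),\ldots,\hat\xi_m(i))'$. There is a continuous function $\sigma>0$ on $\mathcal T$, determined by $(\nu,P^*)$, such that the empirical law of $(\omega_i,X_i)$ converges in $W_2$, in probability, to the law of $(\omega,\sigma(\omega)Z)$. Here $\omega=(k,t)\sim\nu$ and $Z\sim N(0,I_r)$ are independent.*

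**Lemma 4.2 (The ideal cloud).** *Under the same conditions, an isometry maps the SCORE points to points $R_1,\ldots,R_n\in\mathbb R^K\times\mathbb R^r$ such that the empirical law of $(k_i,R_i)$ converges in $W_2$, in probability, to the law of $(k,R)$, where*

$$R=(v_k,\ \gamma(\omega)Z).\tag{4.1}$$

*The distinct vectors $v_1,\ldots,v_K$ and the continuous function $\gamma>0$ are determined by $(\nu,P^*)$. Under (3.4), $v_k=e_k/\sqrt{\pi_k}$ and $\gamma\equiv1$.*

### 4.2 Challenges in analyzing $k$-means and our approach

A *labeling* is a random variable $\ell\in\{1,\ldots,m\}$ defined jointly with $(k,R)$. Its cost is $\mathbb E\|R-\mathbb E[R\mid\ell]\|^2$, and it is *optimal* if its cost is minimal. Its composition is the random vector $q$ with $q_l=\mathbb P(k=l\mid\ell)$.

The difficulty is that we have no formula for the optimal labelings. For fixed $m$ we use symmetry. If an optimal labeling had the NMP, we could rotate the centers of one community about $v_k$ at no cost. Every rotated configuration would then be optimal too, and this is incompatible with the unbounded Gaussian tails.

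**Theorem 4.1.** *If $m>K\ge2$, every optimal labeling of (4.1) has $\mathbb E\max_kq_k<1$.*

For large $m$ we compute the optimal cost up to $o(1)$. The first term of $\mathcal H$ is the gain in the informative coordinates. The second term averages to twice the mutual information between $k$ and $\ell$, and is the loss in the noise coordinates.

**Theorem 4.2.** *Let $v_k=e_k/\sqrt{\pi_k}$ and $\gamma\equiv1$. For any sequence of optimal labelings with $m\to\infty$, every limit point of the law of $q$ lies in $\mathcal M$.*

## 5 Discussions

Under our conditions, and for $K\ge2$, the statistic $\psi_n^{(m)}$ tests whether there are exactly $m$ communities. It is not a valid test of "at most $m$". To keep the statistic bounded beyond $K$, one can use nested partitions that pass through the correct one; Theorem 3.2(ii) then applies.

The results are asymptotic, with $m$ fixed before $n\to\infty$, and we report no simulations. Example 1 suggests that the constant in Theorem 3.1 is small for $m=K+1$, so the divergence there may be visible only with a very strong signal. The proofs cover $k$-means solutions within a factor $1+o(1)$ of optimal, but not arbitrary local minima.

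Our conditions are narrower than those of [15] in sparsity and degree heterogeneity. We do not treat degrees between $\log n$ and $\log^3n$, or severe heterogeneity. Rare high-degree nodes can concentrate the noise eigenvectors around themselves [2], and then the ideal cloud would be different. The large-$m$ limit without (3.4) also remains open.

---

# Supplement

Let $\mathcal A$ be the event that $\|A-\Omega\|\le C_0\sqrt d$ and $cd\le d_i\le Cd$ for all $i$. By [18, Theorem 5.2], $\|W\|\le C\sqrt d$ with probability tending to $1$ whenever $n\max_{ij}\Omega_{ij}=O(d)$ and $d\ge\log n$. Together with Chernoff's bound, this gives $\mathbb P(\mathcal A)\to1$.

Let $U$ be the $n\times K$ matrix whose $k$th column is $\theta$ restricted to $\mathcal N_k$ and normalized. Then $U'U=I_K$ and

$$\Omega=d\,U(\Lambda P\Lambda)U',\qquad \Lambda=\mathrm{diag}\Big(\big(n^{-1}\textstyle\sum_{i\in\mathcal N_k}t_i^2\big)^{1/2}\Big).$$

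The limit of $\Lambda P\Lambda$ is irreducible with positive diagonal, hence primitive. Let $\beta$ be its positive unit eigenvector. It follows that $\lambda_1\asymp d$ and $\lambda_1-|\lambda_2|\ge cd$, and that uniformly in $i$,

$$\sqrt n\,\xi_1(i)=\phi(\omega_i)+o(1),\qquad\phi(k,t)=t\beta_k\Big(\int t'^2d\nu_k(t')\Big)^{-1/2}.$$

We also use $\|\Omega y\|\ge|\lambda_K|\,\|U'y\|$, valid for all $y$.

Section A uses Theorem 3.1 and the merging rates in Theorem 3.3. These are proved in Sections B and C, which do not use Section A.

## A Proofs of properties of the RQ statistic

### A.1 Proof of Lemma 3.1

Work on $\mathcal A$. By (2.1), $\widehat\Omega$ is symmetric, has rank at most $m$, has entries in $[0,C]$, and has row sums $d_i\le Cd$. Hence $\|\widehat\Omega\|\le Cd$ and $B_n\le Cd^{-2}\mathrm{tr}(\widehat\Omega^4)\le Cd^2$.

Let $\Delta_0$ be $\Delta$ with its diagonal set to zero, and let $X=W+\Delta_0$. Then $Q(A-\widehat\Omega)=Q(X)$. Since $\Delta$ has rank at most $K+m$, the nuclear norm satisfies $\|\Delta_0\|_*\le2\|\Delta\|_*\le C\|\Delta\|$. For any symmetric matrix with zero diagonal,

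$$Q(X)=\mathrm{tr}(X^4)-2\sum_i[(X^2)_{ii}]^2+\sum_{i,j}X_{ij}^4.$$

We compare each of the three terms with its counterpart for $W$.

1. A term of $\mathrm{tr}(W+\Delta_0)^4$ with $j\in\{1,2,3\}$ factors $\Delta_0$ is at most $C\|\Delta\|^jd^{(4-j)/2}$ in absolute value. Since the diagonal of $\Delta$ is bounded, $|\mathrm{tr}\Delta_0^4-\mathrm{tr}\Delta^4|\le C\|\Delta\|^3$.
2. The matrices $X$ and $W$ have bounded entries and absolute row sums $O(d)$. So $(X^2)_{ii}$ and $(W^2)_{ii}$ are $O(d)$. The second terms therefore differ by at most $Cd\,\|X^2-W^2\|_*\le Cd(\sqrt d\,\|\Delta\|+\|\Delta\|^2)$.
3. The third terms differ by $4\sum_{i,j} W_{ij}^3(\Delta_0)_{ij}+O(\|\Delta_0\|_F^2)$. The matrix $(W_{ij}^3)$ has norm $O(d)$ by its row sums, so this is $O(d\|\Delta\|+\|\Delta\|^2)$.

Adding these bounds and using $2d\|\Delta\|^2\le d^{3/2}\|\Delta\|+d^{1/2}\|\Delta\|^3$ gives the expansion.

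Products of entries of $W$ over different 4-cycles are centered and uncorrelated. So $\mathbb EQ(W)^2\le8\,\mathrm{tr}(\Omega^4)\le Cd^4$. Finally, the argument above also applies with $\widehat\Omega$ replaced by $0$, and gives $Q(A)=\mathrm{tr}(\Omega^4)+O_P(d^{7/2})$. ∎

### A.2 Proof of Theorem 3.2

Lemma 3.1 has two consequences, both uniform over partitions. If $\|\Delta\|\le C\sqrt d$, then $\psi_n=O_P(1)$. If $\|\Delta\|\ge c|\lambda_K|$, then

$$\psi_n=(1+o_P(1))\frac{\mathrm{tr}(\Delta^4)}{\sqrt{8\,\mathrm{tr}(\Omega^4)}}\asymp\frac{\|\Delta\|^4}{d^2}.\tag{A.1}$$

It remains to bound $\|\Delta\|$ on $\mathcal A$. Let $\mathbf d=A\mathbf 1$, let $\mathbf d_a$ be its restriction to $\mathcal S_a$, and put $T=\sum_a\mathbf d_a\mathbf 1_a'/\mathrm{vol}(\mathcal S_a)$. Then $\widehat\Omega=TAT'$ and $T\mathbf d_a=\mathbf d_a$. The matrix $T$ is block diagonal, and $\|T\|\le\max_id_i/\min_id_i\le C$. Hence

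$$\|\Delta-(\Omega-T\Omega T')\|\le C\sqrt d.\tag{A.2}$$

*Lower bound for $m<K$.* The rank of $\widehat\Omega$ is less than $K$, so $\|\Delta\|\ge|\lambda_K|$.

*Lower bound for $m>K$.* By Theorem 3.1, with probability tending to $1$ some cluster contains sets $F\subset\mathcal N_k$ and $F'\subset\mathcal N_l$ with $k\ne l$, each of size at least $cn$. Let $y=\mathbf 1_F/\mathrm{vol}(F)-\mathbf 1_{F'}/\mathrm{vol}(F')$. Then $T'y=0$, so $\Delta y=\Omega y$. Also $\|y\|\le C/(d\sqrt n)$ and $(U'y)_k\ge c/(d\sqrt n)$. Therefore $\|\Delta\|\ge c|\lambda_K|$.

*Upper bound.* Write $\mathbf d=\lambda_1(\xi_1'\mathbf 1)\xi_1+e$. Here $\xi_1'\mathbf 1\asymp\sqrt n$ and $\|e\|\le C(|\lambda_2|+\sqrt d)\sqrt n$. Since $T\mathbf d=\mathbf d$, we have $\lambda_1\|T\xi_1-\xi_1\|\le C\|e\|/\sqrt n$. So

$$\lambda_1\|\xi_1\xi_1'-T\xi_1\xi_1'T'\|\le C\|e\|/\sqrt n.\tag{A.3}$$

The remaining part of $\Omega$ has norm $|\lambda_2|$. Thus (A.2) gives $\|\Delta\|\le C|\lambda_2|$, and (A.1) proves (i).

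*Partitions with the NMP.* Now $T$ fixes the restriction of $\mathbf d$ to each $\mathcal N_k$. This vector is within $C\sqrt{dn}$ of the restriction of $\Omega\mathbf 1$. The latter is a multiple of the $k$th column of $U$, with norm of order $d\sqrt n$. Hence $\|TU-U\|\le C/\sqrt d$, and (A.2) gives $\|\Delta\|\le C\sqrt d$. This proves (ii). ∎

### A.3 Proof of Corollary 3.1

Theorem 3.1 of [15] gives $\psi_n^{(K)}\Rightarrow N(0,1)$. When $\theta_{\max}\asymp\theta_{\min}$, its hypotheses are:

- $\|P\|\le C$, $\|\theta\|\to\infty$ and $\theta_{\max}\sqrt{\log n}\to0$;
- communities of comparable size;
- a relative gap after $\lambda_1$, and comparable entries in the leading eigenvector of $\Lambda P\Lambda$;
- $s_n\ge C\sqrt{\log n}$ for a large $C$.

All of these hold here. By Theorem 3.2, $\psi_n^{(m)}\to\infty$ in probability for every other $m\le k_{\max}$. The three claims follow. ∎

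### A.4 Proof of the claim on $\psi_n^{(m)}/\psi_n^{(1)}$ in Theorem 3.3(iii)

Under (3.4), $\phi\equiv1$ (see B.5). So, up to sign and errors of norm $o(1)$, we have $\xi_1=\mathbf 1/\sqrt n$ and $\xi_2=(\mathbf 1_{\mathcal N_1}-\mathbf 1_{\mathcal N_2})/\sqrt n$. In (A.3) this gives $\|e\|\le|\lambda_2||\xi_2'\mathbf 1|+C\sqrt{dn}=o(|\lambda_2|\sqrt n)$. Hence, by (A.2),

$$\|\Delta-\lambda_2\xi_2\xi_2'\|\le|\lambda_2|\big(\|T\xi_2\|^2+o(1)\big).$$

If $q^a$ is the composition of $\mathcal S_a$, then

$$\|T\xi_2\|^2\le C\sum_a\frac{|\mathcal S_a|}n(q_1^a-q_2^a)^2+o(1)\le C\big(1-2\,\mathrm{Mer}(\mathcal S)\big)+o(1),$$

with $C$ independent of $m$. The matrix $\Delta/\lambda_2$ has rank at most $m+2$, and it is within $o(1)$ of $\xi_2\xi_2'-T\xi_2\xi_2'T'$, which has rank at most two. So $\mathrm{tr}(\Delta^4)/\lambda_2^4=1+O(1-2\,\mathrm{Mer}(\mathcal S))+o(1)$, again with a constant independent of $m$.

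The merging rate tends to $1/2$ for $m=1$, and $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})\rightsquigarrow1/2$. Now apply (A.1). ∎

## B Proof of the ideal cloud

Write $M=A/\sqrt d=L+H$, where $L=\Omega/\sqrt d$. On $\mathcal A$, $\|H\|\le C_0$. The entries of $H$ are bounded by $d^{-1/2}$. Those above the diagonal are independent and centered, with variances

$$S_{ij}=n^{-1}\big(t_it_jP^*_{k_ik_j}+o(1)\big).$$

Choose $\eta=\eta_n$ with $\log n\ll n\eta\ll d^{1/3}$, and a large constant $E_0\ge2C_0$. For $z=E+\mathrm i\eta$ with $|E|\le E_0$ and a set of nodes $J$, let $G^J=(z-M_{JJ})^{-1}$. We often use the identity $\operatorname{Im}G=-\eta\,G^*G$, valid for any such resolvent $G$.

### B.1 The edge of the noise spectrum

For $E>0$, call $u\in[0,\infty)^K$ *admissible* if $\bar t_ku_k<E$ for all $k$. Define

$$F_k(E,u)=\sum_lP^*_{kl}\int\frac{t\,d\nu_l(t)}{E-tu_l}.$$

Let $\tau$ be the infimum of those $E$ for which some admissible $u$ satisfies $F(E,u)\le u$ entrywise.

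**Lemma B.1.** *We have $0<\tau<\infty$. There is a continuous non-increasing map $u:[\tau,\infty)\to(0,\infty)^K$ such that $u(E)$ is an admissible fixed point of $F(E,\cdot)$. The Jacobian*

$$\mathcal J_{kl}(E)=P^*_{kl}\int t^2\big(E-tu_l(E)\big)^{-2}d\nu_l(t)$$

*has spectral radius less than $1$ for $E>\tau$, and equal to $1$ for $E=\tau$. The point $u(\tau)$ is isolated among the complex fixed points of $F(\tau,\cdot)$.*

*Proof.* For large $E$, the vector $u=\mathbf 1$ satisfies $F(E,u)\le u$. Any admissible $u$ with $F(E,u)\le u$ satisfies $c/E\le u_k<E/\bar t_k$. Hence $0<\tau<\infty$.

The map $F$ is increasing and convex in $u$, and strictly decreasing in $E$. So for $E>\tau$ there is an admissible $\tilde u$ with $F(E,\tilde u)<\tilde u$. Iteration from $0$ increases to the smallest fixed point $u(E)<\tilde u$, which is non-increasing in $E$. By convexity,

$$\mathcal J(E)(\tilde u-u(E))\le F(E,\tilde u)-u(E)<\tilde u-u(E),$$

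so the spectral radius is less than $1$.

Any other admissible fixed point $u'$ satisfies $0\le u'-u(E)\le\partial_uF(E,u')(u'-u(E))$. Its Jacobian therefore has spectral radius at least $1$. So the local branch given by the implicit function theorem coincides with $u(\cdot)$, which proves continuity.

Let $u(\tau)=\lim_{E\downarrow\tau}u(E)$. Since $\mathcal J_{kk}(E)<1$, monotone convergence gives $\int t^2(\tau-tu_k(\tau))^{-2}d\nu_k\le1$. By (3.3), this forces $\bar t_ku_k(\tau)<\tau$. So $u(\tau)$ is an admissible fixed point. The spectral radius of $\mathcal J(\tau)$ is $1$, since otherwise the branch would extend below $\tau$.

Suppose $u(\tau)+w$ is a fixed point along a sequence of nonzero complex vectors $w\to0$. Taylor expansion gives

$$\big((I-\mathcal J(\tau))w\big)_k=\sum_lP^*_{kl}\,w_l^2\int t^3\big(\tau-tu_l(\tau)\big)^{-3}d\nu_l+O(\|w\|^3).$$

The matrix $\mathcal J(\tau)$ is primitive. So along a subsequence, $w/\|w\|$ tends to a complex multiple of its positive right eigenvector. Multiply the display by the positive left eigenvector and divide by $\|w\|^2$. The left side is $0$, while the right side has a nonzero limit. This is a contradiction. ∎

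For $E\neq0$, put $E_*=\max(|E|,\tau)$ and

$$g_E(k,t)=\frac{\mathrm{sgn}(E)}{E_*-tu_k(E_*)}.$$

For $|E|\le E_0$, $|g_E|$ is bounded above and below on $\mathcal T$. The fixed point equation gives, uniformly in $i$ and $E$,

$$\mathrm{sgn}(E)E_*-\sum_{j\neq i}S_{ij}\,g_E(\omega_j)=1/g_E(\omega_i)+o(1).\tag{B.1}$$

### B.2 A bound for quadratic forms

We use the following consequence of [11, Theorem 3.3] and decoupling [7]. Let $h_j$ be independent and centered, with $|h_j|\le b$ and $\mathbb Eh_j^2\le v$. For a non-random symmetric matrix $G$ and $x\ge1$, with probability at least $1-Ce^{-x}$,

$$\Big|\sum_{j\ne l}G_{jl}h_jh_l\Big|\le C\Big(v\|G\|_F\,x^{1/2}+v\|G\|\,x+b\sqrt v\max_j\|Ge_j\|\,x^{3/2}+b^2\max_{j,l}|G_{jl}|\,x^2\Big).\tag{B.2}$$

**Lemma B.2.** *Fix $C_1,D>0$. Let $I,J$ be disjoint sets with $|I|=p\le n\eta$ and $|J|\ge n-2n\eta$. Put $G=G^J$ and $\kappa=(p+\log n)/(n\eta)$. Condition on $M_{JJ}$, and suppose that*

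$$\|H_{JJ}\|\le C_0,\qquad\max_{j,l}|G_{jl}|\le C_1,\qquad\max_j|\operatorname{Im}G_{jj}|\le\epsilon\le C_1.$$

*Then with probability $1-O(n^{-D})$, each of the matrices*

$$H_{IJ}GH_{JI}-\mathrm{diag}\Big(\sum_{j\in J}S_{ij}G_{jj}\Big)_{i\in I},\qquad H_{IJ}GL_{JI},\qquad L_{IJ}GL_{JI}$$

*has norm $O(\sqrt{\epsilon\kappa}+\kappa)$.*

*Proof.* By a net argument, it suffices to bound the forms at fixed real unit vectors $a,\tilde a\in\mathbb R^I$ with failure probability $Ce^{-x}$, where $x$ is a large multiple of $p+\log n$. The vector $h=H_{JI}a$ has independent entries, with $v=C/n$ and $b=\sqrt{p/d}$. Since $(n\eta)^3\ll d$, we have $bx=o(\kappa)$.

We have $\|G\|\le1/\eta$ and $\|Ge_j\|^2\le\epsilon/\eta$. So the four terms in (B.2) are $O(\sqrt{\epsilon\kappa})$, $O(\kappa)$, $O(bx\sqrt\kappa)$ and $O(b^2x^2)$. By Bernstein's inequality, $\sum_jG_{jj}(h_j^2-\mathbb Eh_j^2)=O(b\sqrt x+b^2x)$. Since $\mathbb Eh_j^2=\sum_ia_i^2S_{ij}$, the first bound follows.

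Columns of $L$ from the same community are proportional. Averaging over the columns in $J$ shows that $L_{JI}\tilde a=L_{JJ}w$ for some $w$ with $\|w\|\le C\sqrt{p/n}$. Moreover,

$$GL_{JJ}=G(z-H_{JJ})-I.$$

Thus $f=GL_{JI}\tilde a$ satisfies $\|f\|\le C\eta^{-1}\sqrt{p/n}$ and $\|f\|_\infty\le C\sqrt{p/(n\eta)}\le C$. Bernstein's inequality gives $|h'f|\le C(\sqrt{x/n}\,\|f\|+bx\|f\|_\infty)=O(\kappa)$.

Using the displayed identity twice gives $\|L_{JJ}GL_{JJ}\|\le C/\eta+\|L\|\le C/\eta$. So the third matrix has norm $O(p/(n\eta))$. ∎

### B.3 The resolvent near the edge

**Lemma B.3.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Fix $D>0$, and let $V$ be any set of at least $n-n\eta$ nodes. On $\mathcal A$, outside an event of probability $O(n^{-D})$ uniformly in $V$,*

$$\mathrm{err}(E):=\max_{i,j\in V}\big|G^V_{ij}-1\{i=j\}\,g_E(\omega_i)\big|\le\epsilon\qquad\text{for all }\tau-\delta\le|E|\le E_0.$$

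*Moreover, $|\hat\lambda_m|/\sqrt d\ge\tau-o_P(1)$ for every fixed $m$.*

*Proof.* We treat $E>0$; for $E<0$, apply the same argument to $-M$. We may assume that $\epsilon$ is small. Write $G=G^V$ and

$$\hat u_k(E)=\frac1n\sum_{j\in V}P^*_{kk_j}t_jG_{jj}.$$

*Step 1: an approximate equation.* Apply Lemma B.2 to all pairs $I\subset V$, with $J=V\setminus I$, and to all $E$ in a grid of spacing $n^{-10}$. By Lipschitz continuity in $E$, its conclusion extends to all $E$. The matrix $G-G^J$, with $G^J$ padded by zeros, has rank at most $2$ and norm at most $2/\eta$. Hence $n^{-1}\sum_j|G_{jj}-G^J_{jj}|=o(1)$.

Suppose that at a given $E$ all these $G^J$ have bounded entries, and that $|E-t\hat u_k|\ge c$ on $\mathcal T$. Schur's formula gives

$$(G_{II})^{-1}=z-M_{II}-M_{IJ}G^JM_{JI}=\mathrm{diag}(E-t_i\hat u_{k_i})_{i\in I}+o(1).$$

Inverting, and then averaging with (3.2), we obtain

$$G_{ij}=\frac{1\{i=j\}}{E-t_i\hat u_{k_i}}+o(1),\qquad\hat u=F(E,\hat u)+o(1).\tag{B.3}$$

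The two suppositions hold whenever $\mathrm{err}(E)\le\epsilon$ and $E\ge\tau-\epsilon$. Indeed, in that case $\hat u=u(E_*)+O(\epsilon)+o(1)$, and $G^J=G_{JJ}-G_{JI}(G_{II})^{-1}G_{IJ}$ has bounded entries.

*Step 2: the starting point.* For $J$ as above, and also for $J=V$, we have $U_J'U_J=I_K+o(1)$. Since $s_n\to\infty$, the $K$ nonzero eigenvalues of $L_{JJ}$ diverge in magnitude. By Weyl's inequality, so do $K$ eigenvalues of $M_{JJ}$, and the others lie in $[-C_0,C_0]$.

So at $E=E_0$ all the resolvents have norm at most $2/E_0$, and (B.3) holds. For $E_0$ large, $F(E_0,\cdot)$ is a contraction of the unit ball of $\mathbb C^K$. Therefore $\hat u(E_0)=u(E_0)+o(1)$ and $\mathrm{err}(E_0)=o(1)$.

*Step 3: continuation.* By Lemma B.1, we can choose a small $\rho_1$ so that $u(\tau)$ is the only fixed point of $F(\tau,\cdot)$ in the closed ball of radius $\rho_1$ around it. Next choose a small $\delta$ so that two things hold for $|E-\tau|\le\delta$: the quantity $\|w-F(E,w)\|$ is bounded below on the boundary of this ball, and $\|u(E_*)-u(\tau)\|<\rho_1/2$.

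On $[\tau+\delta,E_0]$, the matrices $I-\mathcal J(E)$ have bounded inverses. So for some $\rho_2<\rho_1/2$, the quantity $\|w-F(E,w)\|$ is also bounded below on the spheres $\|w-u(E)\|=\rho_2$. Assign the small ball around $u(E)$ to each $E>\tau+\delta$, and the large ball to each $E\le\tau+\delta$. At $E=\tau+\delta$, the small ball lies inside the large one.

Now let $E$ decrease from $E_0$. As long as $\mathrm{err}(E)\le\epsilon$ and $\hat u(E)$ lies in its ball, (B.3) holds. Its second equation keeps $\hat u(E)$ off the boundary of the ball. Its first equation gives $\mathrm{err}(E)\le C(\rho_1+\delta)+o(1)$, which is below $\epsilon/2$ when $\rho_1$ and $\delta$ are small. By continuity, both properties persist down to $\tau-\delta$.

*Step 4: eigenvalues near $\tau$.* Take $V$ to be all nodes, and fix $E\in(\tau-\delta,\tau)$. The real points of the large ball are admissible, so none is a fixed point of $F(E,\cdot)$, by the definition of $\tau$. Compactness and (B.3) then bound $\|\operatorname{Im}\hat u(E)\|$ from below. Hence $|\operatorname{Im}\mathrm{tr}\,G|\ge c_En$ for some $c_E>0$.

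Eigenvalues of $M$ farther than $\eta^{1/3}$ from $E$ contribute $o(n)$ to this trace, and each other eigenvalue contributes at most $1/\eta$. So at least $c_En\eta/2\to\infty$ eigenvalues lie within $\eta^{1/3}$ of $E$. Since $E$ can be arbitrarily close to $\tau$, the last claim follows. ∎

### B.4 Proof of Lemma 4.1

The idea is to remove a block $I$ of nodes. On $I$, an eigenvector is determined by the edges leaving $I$, applied to a vector in a spectral subspace of the remaining network. That subspace has dimension $o(|I|)$, so a central limit theorem holds uniformly over it.

By Lemma B.3 and a diagonal argument, there are $\delta_n\to0$, with $\delta_n\ge\eta$, and $\epsilon_n\to0$ with two properties. First, $|\hat\lambda_m|/\sqrt d\ge\tau-\delta_n$ with probability tending to $1$. Second, the resolvent bound holds with $(\epsilon,\delta,D)=(\epsilon_n,2\delta_n,3)$.

Choose an integer $p$ with

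$$\max(\log n,\ \epsilon_nn\eta)\ll p\ll n\eta,$$

and now write $\kappa=p/(n\eta)$. Split the nodes into non-random blocks $I$ of size between $p$ and $2p$, and let $J=I^c$.

Apply Lemmas B.2 and B.3 to all blocks and to all $E\in\eta\mathbb Z$ with $\tau-2\delta_n\le|E|\le E_0$. With probability tending to $1$, the resolvents $G=G^J$ satisfy

$$H_{IJ}GM_{JI}=\mathrm{diag}\Big(\sum_{j\in J}S_{ij}g_E(\omega_j)\Big)+o(1),\qquad\eta\|GH_{JI}\|+\eta\|GM_{JI}\|\le C\sqrt{p/n}.\tag{B.4}$$

The second bound follows from $\eta\|GH_{JI}\|^2=\|\operatorname{Im}(H_{IJ}GH_{JI})\|\le C\kappa$ and the same estimate for $L$.

Let $\Pi$ be the spectral projector of $M_{JJ}$ for the interval $[E-3\eta,E+3\eta]$. Then $\Pi_{jj}\le10\eta|\operatorname{Im}G_{jj}|\le10\eta\epsilon_n$. Also $\Pi=G(z-M_{JJ})\Pi$. Hence

$$\mathrm{rank}\,\Pi=o(p),\qquad\max_j\Pi_{jj}=o(p/n),\qquad\|H_{IJ}\Pi\|\le C\sqrt{p/n}.\tag{B.5}$$

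*Step 1: the eigenvector on a block.* Let $x=\sqrt n\,\hat\xi_a$ and $\lambda=\hat\lambda_a/\sqrt d$, where $K<a\le m$. Then $\tau-\delta_n\le|\lambda|\le C_0$. Take a grid point $E$ within $\eta$ of $\lambda$. Since $Lx=(\lambda-H)x$, we have $\|Lx\|\le C\sqrt n$. So $(Lx)_i=t_i\chi_{k_i}$ for bounded random numbers $\chi_1,\ldots,\chi_K$.

The rows in $J$ of the equation $Mx=\lambda x$ give

$$x_J=y_0+e,\qquad y_0=(z-\lambda)Gx_J,\qquad e=GM_{JI}x_I.$$

By (B.4), $\|e\|\le C\eta^{-1}\sqrt{p/n}\,\|x_I\|$. Let $\Pi^\perp$ be the complementary projector. On its range, $(z-\lambda)G$ has norm at most $1/2$, so $\|\Pi^\perp x_J\|\le2\|e\|$. Put $y=\Pi y_0$. Then

$$\|y\|\le2\sqrt n,\qquad\|x_J-y\|\le2\|e\|,\qquad\|H_{IJ}(y_0-y)\|\le2\eta\|H_{IJ}G\|\,\|\Pi^\perp x_J\|\le C\kappa\|x_I\|.$$

The rows in $I$ give $\lambda x_I=(Lx)_I+H_{II}x_I+H_{IJ}(y_0+e)$, where $\|H_{II}\|\le2p/\sqrt d\to0$. Define

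$$\zeta_i=x_i/g_\lambda(\omega_i)-t_i\chi_{k_i}.$$

By (B.1) and (B.4), $\|\zeta_I-H_{IJ}y\|=o(1)\|x_I\|$. By (B.5), $\|H_{IJ}y\|\le C\sqrt p$, and hence $\|x_I\|\le C\sqrt p$. Replacing $y$ by its real part, we obtain a real vector $y$ in the range of $\Pi$ with

$$\|y\|\le2\sqrt n,\qquad\|\zeta_I-H_{IJ}y\|=o(\sqrt p),\qquad\|x_J-y\|=o(\sqrt n).\tag{B.6}$$

From now on, $\zeta_i$ and $\chi_k$ denote the vectors in $\mathbb R^r$ that collect these quantities for $a=K+1,\ldots,m$.

*Step 2: a uniform central limit theorem.* Fix a block and $r$ grid points, and condition on $M_{JJ}$. Let $\mathcal Y$ be the set of real $|J|\times r$ matrices whose columns have norm at most $2\sqrt n$ and lie in the ranges of the respective projectors. For $Y\in\mathcal Y$ with rows $Y_j'$, and for $i\in I$, put

$$w_i=\sum_{j\in J}H_{ij}Y_j,\qquad\Sigma_i(Y)=\sum_{j\in J}S_{ij}Y_jY_j'.$$

Let $f(\omega,w)$ be either a bounded Lipschitz function or $\|w\|^2$. We claim that

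$$\sup_{Y\in\mathcal Y}\Big|\frac1{|I|}\sum_{i\in I}\Big(f(\omega_i,w_i)-\mathbb E_Zf\big(\omega_i,\Sigma_i(Y)^{1/2}Z\big)\Big)\Big|\to0\tag{B.7}$$

in probability, uniformly over blocks and grid points.

For fixed $Y$, the $w_i$ are independent and have bounded covariance. By (B.5), their summands are at most $C\sqrt{p/d}$ in norm. Since $p\ll\sqrt d$, Bernstein's inequality gives $\mathbb P(\|w_i\|>s)\le Ce^{-cs^2}$ for $s\le\sqrt p$. So truncating all the $w_i$ at norm $\sqrt p$ changes nothing outside an event of probability $Cpe^{-cp}$, and the truncated vectors are uniformly sub-Gaussian.

By Lindeberg's theorem and uniform integrability, the mean of $f$ at a truncated vector is within $o(1)$ of the Gaussian mean. Bernstein's inequality for sub-exponential variables then shows that, for each fixed $\epsilon>0$, the average in (B.7) exceeds $\epsilon$ in absolute value with probability at most $e^{-c_\epsilon p}$.

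By (B.5), $\mathcal Y$ has a net of mesh $\epsilon\sqrt n$ and size $e^{o(p)}$. The last bound in (B.5) makes the average uniformly continuous in $Y/\sqrt n$. There are polynomially many blocks and tuples of grid points, and $p\gg\log n$. A union bound proves (B.7).

Let $\Psi_k=n^{-1}\sum_jP^*_{kk_j}t_jX_jX_j'$. For the matrix $Y$ from Step 1, (B.6) gives $\Sigma_i(Y)=t_i\Psi_{k_i}+o(1)$. Combining (B.6) with (B.7) and averaging over blocks yields

$$\frac1n\sum_if(\omega_i,\zeta_i)-\frac1n\sum_i\mathbb E_Zf\big(\omega_i,(t_i\Psi_{k_i})^{1/2}Z\big)\to0\quad\text{in probability}.\tag{B.8}$$

*Step 3: identifying the limit.* By the subsequence criterion for convergence in probability, we may assume that the events above hold eventually. We may also assume that (B.8) holds almost surely, for $\|w\|^2$ and for a countable convergence-determining family of functions $f$.

Fix an outcome. Pass to a further subsequence along which the bounded quantities $\chi_k$ and $\Psi_k$ converge, and $\hat\lambda_{K+a}/\sqrt d\to E_a$ for $1\le a\le r$. Then $|E_a|\ge\tau$. The empirical law of $(\omega_i,X_i)$ converges in $W_2$ to the law of $(\omega,X)$, where

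$$X=\mathrm{diag}\big(g_{E_a}(\omega)\big)\big(t\chi_k+(t\Psi_k)^{1/2}Z\big).$$

It suffices to show that this law is always the one claimed.

For each eigenvector $x$ in Step 1, $\|U'x\|\le\sqrt d\,\|Lx\|/|\lambda_K|=o(\sqrt n)$. So $\mathbb E[tX\mid k]=0$. Since each $g_{E_a}$ has constant sign, $\chi_k=0$.

The definition of $\Psi_k$ now gives, entry by entry,

$$\Psi_k(a,b)=\sum_lP^*_{kl}\,\Psi_l(a,b)\int t^2g_{E_a}g_{E_b}\,d\nu_l.$$

For $a=b$, this says that $\mathcal J(|E_a|)$ fixes the vector $(\Psi_k(a,a))_k$. This vector is nonzero because $\mathbb EXX'=I_r$. By Lemma B.1, $|E_a|=\tau$.

For general $a,b$, the vector $(\Psi_k(a,b))_k$ is therefore fixed by $\mathrm{sgn}(E_aE_b)\mathcal J(\tau)$. The primitive matrix $\mathcal J(\tau)$ has $1$ as a simple eigenvalue, with a positive eigenvector $\rho$, and $-1$ is not an eigenvalue. Hence $\Psi_k=\rho_k\Sigma$ for a single matrix $\Sigma$.

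Define $\sigma^2(k,t)=t\rho_k\,g_\tau(k,t)^2$, and scale $\rho$ so that $\int\sigma^2d\nu=1$. Then $\mathbb EXX'=I_r$ gives $\Sigma=I_r$. In particular $\Sigma$ is diagonal, so the signs of the $g_{E_a}$ do not affect the law. Given $\omega$, the vector $X$ is $N(0,\sigma^2(\omega)I_r)$. ∎

### B.5 Proof of Lemma 4.2

We first show that $\min_i\hat\xi_1(i)\ge c/\sqrt n$ with probability tending to $1$. Take $\hat\xi_1\ge0$, by Perron's theorem. Fix $i$, let $J=\{i\}^c$ and $a=A_{Ji}$, and let $v\ge0$ be the leading unit eigenvector of $A_{JJ}$. By the Davis–Kahan theorem, $\|\hat\xi_1-\xi_1\|=o(1)$ on $\mathcal A$. Likewise $\|v-\xi_{1,J}\|=o(1)$ whenever $\|H_{JJ}\|\le C_0$.

Write $\hat\xi_{1,J}=bv+w$ with $w\perp v$, so that $b=1-o(1)$. Projecting the eigenvector equation onto $v^\perp$ gives

$$(\hat\lambda_1-A_{JJ})w=\hat\xi_1(i)\,\big(a-(a'v)v\big).$$

Since $\hat\lambda_1-A_{JJ}$ is positive definite on $v^\perp$, we get $a'w\ge0$. Therefore $\hat\lambda_1\hat\xi_1(i)=a'\hat\xi_{1,J}\ge b\,a'v$.

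All but $o(n)$ entries of $v$ exceed $c/\sqrt n$, and $v$ is independent of $a$. By Chernoff's bound, node $i$ has at least $cd$ neighbors among these entries, with failure probability $e^{-cd}$. A union bound over $i$ proves the claim.

By the Davis–Kahan theorem, there is also an orthogonal matrix $O$ with $\|[\hat\xi_1,\ldots,\hat\xi_K]O-U\|_F=o(1)$. Prepend the coordinate $1=\hat\xi_1(i)/\hat\xi_1(i)$ to each SCORE point, and rotate the first $K$ coordinates by $O$. Call the result $R_i$. Then

$$R_i=\frac{(\sqrt n\,U'e_i+\varepsilon_i,\ X_i)}{\sqrt n\,\hat\xi_1(i)},\qquad\frac1n\sum_i\|\varepsilon_i\|^2\to0.$$

The denominators are bounded below, and they converge to $\phi(\omega_i)$ in mean square over $i$. The squared norms of the numerators are uniformly integrable by Lemma 4.1. This gives (4.1), with $v_k=e_k/\beta_k$ and $\gamma=\sigma/\phi$.

Under (3.4), $t$ is constant within each community, and the kernel $tt'P^*_{kk'}$ has constant row integrals with respect to $\nu$. Its positive eigenfunctions are therefore constant. The function $\phi$ is one of them, so $\phi\equiv1$ and $\beta_k=\sqrt{\pi_k}$. The iteration from $0$ in Lemma B.1 keeps $tu_k$ constant over $\mathcal T$, so $g_\tau$ is constant. Then $\sigma^2$ is also a positive eigenfunction of the kernel, and $\sigma\equiv1$. ∎

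## C Proofs of the $k$-means theorems

### C.1 Passing to the ideal cloud

The following is a version of Pollard's consistency argument [23]. Let $\mathcal O_m$ be the set of laws of $(k,R,\ell)$ with $\ell$ optimal, and let $\hat\ell_i$ be the SCORE label of node $i$.

**Lemma C.1.** *The set $\mathcal O_m$ is nonempty and compact. The distance from the empirical law of $(k_i,R_i,\hat\ell_i)$ to $\mathcal O_m$ tends to $0$ in probability.*

*Proof.* The cost of a joint law is

$$\mathbb E\|R\|^2-\sum_j\frac{\|\mathbb E[R\,1\{\ell=j\}]\|^2}{\mathbb P(\ell=j)}.$$

This is continuous in $W_2$. Indeed, the $j$th term is at most $\mathbb E[\|R\|^21\{\ell=j\}]$, so by uniform integrability it vanishes when $\mathbb P(\ell=j)\to0$. The joint laws with a given marginal for $(k,R)$ form a compact set, which gives the first claim.

By Lemma 4.2 and the subsequence criterion, we may assume that the empirical law of $(k_i,R_i)$ converges almost surely. The empirical laws of $(k_i,R_i,\hat\ell_i)$ are then relatively compact. For any fixed set $\mathcal C$ of $m$ points, their cost is at most $n^{-1}\sum_i\mathrm{dist}^2(R_i,\mathcal C)$, which tends to $\mathbb E\,\mathrm{dist}^2(R,\mathcal C)$. The infimum of this over $\mathcal C$ is the optimal cost. So every limit point lies in $\mathcal O_m$. ∎

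### C.2 Proofs of Theorems 4.1 and 3.1

Let $\mathrm{opt}$ be the optimal cost. Since $R$ has infinite support, an optimal labeling uses all $m$ labels and has $m$ distinct conditional means [12, Theorem 4.1].

Suppose that each label occurs in only one community. The conditional means in community $k$ then have the form $(v_k,b)$ with $b\in\mathcal B_k$. The sets $\mathcal B_k\subset\mathbb R^r$ are nonempty, and $\sum_k|\mathcal B_k|=m$.

Take any orthogonal matrices $O_1,\ldots,O_K$, and let $\mathcal C=\bigcup_k\{v_k\}\times O_k\mathcal B_k$. Given $k$, the law of $\gamma Z$ is rotation invariant. Hence

$$\mathrm{opt}\le\mathbb E\,\mathrm{dist}^2(R,\mathcal C)\le\mathbb E\,\mathrm{dist}^2(\gamma Z,O_k\mathcal B_k)=\mathbb E\,\mathrm{dist}^2(\gamma Z,\mathcal B_k)\le\mathrm{opt}.$$

So the second inequality is an equality. Given $k$, the vector $\gamma Z$ has full support. By continuity, for all $k,l$ and all $x\in\mathbb R^r$,

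$$\mathrm{dist}^2(x,O_k\mathcal B_k)\le\|v_k-v_l\|^2+\mathrm{dist}^2(x,O_l\mathcal B_l).$$

Put $x=sw$, subtract $s^2\|w\|^2$, divide by $s$, and let $s\to\infty$. This gives $\max_{b\in O_k\mathcal B_k}w'b\ge\max_{b\in O_l\mathcal B_l}w'b$ for every $w$. Therefore all the sets $O_k\mathcal B_k$ have the same convex hull, for every choice of the $O_k$.

If $r=1$, one set $\mathcal B_k$ has two points and the others have one, so their hulls differ. If $r\ge2$, vary $O_1$ with $O_2$ fixed. The common hull is then a rotation invariant polytope, so it is $\{0\}$, which forces $m=K$. Both cases are contradictions, and Theorem 4.1 follows.

The function $1-\sum_j\max_l\mathbb P(k=l,\ell=j)$ is continuous in the joint law. It is positive on the compact set $\mathcal O_m$, by Theorem 4.1. At the empirical law it equals $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})$. So Lemma C.1 gives Theorem 3.1. ∎

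### C.3 A bound for Gaussian maxima

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\gamma_0$ be Euler's constant. Define $y_m$ by $m\bar\Phi(\sqrt{y_m})=1$. By Mills' ratio, $m\bar\Phi(\sqrt{y_m+x})\to e^{-x/2}$ locally uniformly in $x$, and the left side is at most $e^{-x/2}$ for $x\ge0$.

We need to know that no correlation structure beats independence at this scale. For equal thresholds, an exact comparison with the regular simplex is due to Mulgund [21]. We need unequal thresholds, but only asymptotically.

**Lemma C.2.** *Fix $0<w_-<w_+$, and let $Z$ be a standard normal vector. As $m\to\infty$, uniformly over the dimension, vectors $b_j$ and weights $w_j\in[w_-,w_+]$ with average $\bar w$,*

$$\mathbb E\max_{j\le m}\big\{2b_j'Z-\|b_j\|^2+2\log w_j\big\}\le y_m+2\gamma_0+2\log\bar w+o(1).$$

*Proof.* Let $V_j=b_j'Z/\|b_j\|$, using any unit direction if $b_j=0$. Then $2b_j'Z-\|b_j\|^2\le(V_j)_+^2$. For fixed $x$, put $a_j=(y_m+x-2\log w_j)^{1/2}$ and $p_j=\bar\Phi(a_j)$, so that $\sum_jp_j=\bar we^{-x/2}+o(1)$. We claim that

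$$\mathbb P(V_j\le a_j\text{ for all }j)\ge\exp\Big(-\sum_jp_j\Big)-o(1).\tag{C.1}$$

Let $V^s=\sqrt s\,V+\sqrt{1-s}\,\widetilde V$, where $\widetilde V\sim N(0,I_m)$ is independent of $V$. Let $\Theta(s)=\mathbb P(V_j^s\le a_j\text{ for all }j)$ and $\rho_{ij}=\mathbb EV_iV_j$. Plackett's identity [22] gives, for $s<1$,

$$\Theta'(s)=\sum_{i<j}\rho_{ij}\,\varphi_2(a_i,a_j;s\rho_{ij})\,\mathbb P\big(V_l^s\le a_l\text{ for }l\ne i,j\ \big|\ V_i^s=a_i,\,V_j^s=a_j\big).$$

Here $\varphi_2(\cdot,\cdot;\rho)$ is the standard bivariate normal density with correlation $\rho$.

For $\rho<0$ and $a,b\ge1$, we have $\varphi_2(a,b;\rho)\le\varphi(a)\varphi(b)e^{-|\rho|ab}$. This is because $v\mapsto v^{-1/2}e^{-h/v}$ is increasing on $(0,1]$ for $h\ge1/2$, applied with $v=1-\rho^2$. So for $s\ge1/2$, each negative term of $\Theta'(s)$ is at least $-2\varphi(a_i)\varphi(a_j)/(a_ia_j)\ge-8p_ip_j$. Consequently, for $0<\delta<1/2$,

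$$\Theta(1)\ge\Theta(1-\delta)-4\delta\Big(\sum_jp_j\Big)^2.$$

Given $V$, the events $\{V_j^{1-\delta}>a_j\}$ are independent, with conditional probabilities $\hat p_j$ of mean $p_j$. The quantity $\mathbb E\hat p_j^2$ is the probability that two standard normals with correlation $1-\delta$ both exceed $a_j$. It is at most $\bar\Phi(a_j\sqrt{2/(2-\delta)})=o(p_j)$. By Jensen's inequality,

$$\Theta(1-\delta)=\mathbb E\prod_j(1-\hat p_j)\ge\mathbb Ee^{-\sum_j\hat p_j}-\sum_j\mathbb E\hat p_j^2\ge e^{-\sum_jp_j}-o(1).$$

Letting $\delta\to0$ proves (C.1).

Thus the maximum in the lemma exceeds $y_m+x$ with probability at most $1-\exp(-\bar we^{-x/2})+o(1)$. The main term is the tail of $2(\mathcal G+\log\bar w)$, where $\mathcal G$ is a standard Gumbel variable, with mean $\gamma_0$. For large $x$, the probability is also at most $w_+e^{-x/2}$, by a union bound. Integrate the tail over $[-x_0,\infty)$ by dominated convergence, and then let $x_0\to\infty$. ∎

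### C.4 Proof of Theorem 4.2

Minimizing the cost is the same as maximizing

$$\mathrm{gain}(\ell)=\mathbb E\|\mathbb E[R\mid\ell]\|^2=\mathbb E\sum_kq_k^2/\pi_k+\mathbb E\|\mathbb E[Z\mid\ell]\|^2.$$

For any vectors $b_j$, we have $\mathbb E\|\mathbb E[Z\mid\ell]\|^2\ge\mathbb E[2b_\ell'Z-\|b_\ell\|^2]$, with equality when $b_j=\mathbb E[Z\mid\ell=j]$.

*Upper bound.* Let $\ell$ be optimal. Take $b_j=\mathbb E[Z\mid\ell=j]$, and let $q^j$ be the composition of label $j$. Fix $\epsilon>0$ and put $w_{jk}=(q_k^j+\epsilon)/\pi_k$. Since $Z$ is independent of $k$,

$$\mathbb E\|\mathbb E[Z\mid\ell]\|^2+2\,\mathbb E\sum_kq_k\log\frac{q_k}{\pi_k}\le\sum_k\pi_k\,\mathbb E\max_j\big\{2b_j'Z-\|b_j\|^2+2\log w_{jk}\big\}.$$

By Lemma C.2 and Jensen's inequality, the right side is at most $y_m+2\gamma_0+2\log(1+K\epsilon)+o(1)$. Since $\epsilon$ is arbitrary,

$$\mathrm{gain}(\ell)\le y_m+2\gamma_0+\mathbb E\mathcal H(q)+o(1).\tag{C.2}$$

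*Lower bound.* Let $\mu=\sum_s\mu_s\delta_{q^s}$ be a finitely supported law with mean $\pi$ and all $q_k^s>0$. We use $r=m-K$ labels, with $b_j=\sqrt{y_r}\,e_j$. Divide the labels into groups indexed by $s$, of sizes $(\mu_s+o(1))r$, and let $s(j)$ be the group of label $j$. Define

$$\ell=\operatorname*{argmax}_j\big\{2b_j'Z-\|b_j\|^2+2\log(q_k^{s(j)}/\pi_k)\big\}.$$

Consider the maximum of $2b_j'Z-\|b_j\|^2-y_r$ within each group. By the classical limit theorem for independent normal maxima, these maxima are uniformly integrable and converge in law to $2(\mathcal G_s+\log\mu_s)$, with independent standard Gumbel variables $\mathcal G_s$.

For each $k$, the numbers $\mu_sq_k^s/\pi_k$ sum to $1$ over $s$. So, given $k$, the overall maximum has mean $y_r+2\gamma_0+o(1)$, and group $s$ attains it with probability tending to $\mu_sq_k^s/\pi_k$. Hence $\mathbb P(k=l,\,s(\ell)=s)\to\mu_sq_l^s$. It follows that

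$$\mathbb E[2b_\ell'Z-\|b_\ell\|^2]=y_r+2\gamma_0-2\sum_s\mu_s\sum_kq_k^s\log\frac{q_k^s}{\pi_k}+o(1),$$

$$\mathbb E\|\mathbb E[v_k\mid\ell]\|^2\ge\mathbb E\|\mathbb E[v_k\mid s(\ell)]\|^2=\sum_s\mu_s\sum_k\frac{(q_k^s)^2}{\pi_k}+o(1).$$

Since $y_r=y_m+o(1)$, the optimal gain is at least $y_m+2\gamma_0+\int\mathcal H\,d\mu-o(1)$.

Laws $\mu$ of this form are dense among all laws with mean $\pi$: average over the cells of a fine partition, then shrink toward $\pi$. Comparing with (C.2), optimal labelings satisfy $\liminf_m\mathbb E\mathcal H(q)\ge\max_\mu\int\mathcal H\,d\mu$. Since $\mathbb Eq=\pi$ and $\mathcal H$ is continuous, every limit point of the law of $q$ lies in $\mathcal M$. ∎

### C.5 Proof of Theorem 3.3

The law of $q$ depends continuously on the joint law of $(k,\ell)$. So Lemma 4.2, Lemma C.1 and Theorem 4.2 give the first claim. Since $\mathrm{Mer}(\widehat{\mathcal S}^{(m)})=\int(1-\max_kq_k)\,d\mu_n^{(m)}$, it remains to identify the supports of the laws in $\mathcal M$.

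*(i)* Here $\mathcal H$ is symmetric, and the uniform law on the permutations of any point has mean $\pi$. So every $\mu\in\mathcal M$ is supported on the global maximizers of $\mathcal H$. These are the minimizers of

$$\sum_kq_k\log(Kq_k)-\frac b2\|q\|^2\qquad\text{at }b=K,$$

which is the Curie–Weiss–Potts functional at inverse temperature $b$.

Its minimizers are known [8, 6]. For $K\ge3$ and $b>b_c=\frac{2(K-1)}{K-2}\log(K-1)$, they are the permutations of

$$\Big(\frac{1+(K-1)s}K,\ \frac{1-s}K,\ \ldots,\ \frac{1-s}K\Big),$$

where $s$ is the largest root of $s=(1-e^{-bs})/(1+(K-1)e^{-bs})$. The inequality $2\log x<x-1/x$ at $x=K-1$ shows that $K>b_c$. This proves (i) for $K\ge3$. The case $K=2$ is contained in (ii).

*(ii)* Write $q=\big(\frac{1+s}2,\frac{1-s}2\big)$ and $b=1/(4\pi_1\pi_2)$. Up to an affine function of $s$, whose integral is fixed by the mean constraint, $\mathcal H$ equals $bs^2-2\sum_kq_k\log q_k$. This function is even in $s$, with derivative $2(bs-\operatorname{artanh}s)$. So its global maximizers are $\pm s_*$.

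Let $s_0=|\pi_1-\pi_2|$. Then $bs_0=s_0/(1-s_0^2)\ge\operatorname{artanh}s_0$, so $s_0\le s_*$. Hence some law supported on $\{\pm s_*\}$ has the required mean, and every law in $\mathcal M$ is supported there.

*(iii)* Here $b=1$, so $s_*=0$ and the limiting merging rate is $1/2$. The claim on the statistic was proved in A.4. ∎
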